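\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\ev}{\mathbf e}
\newcommand{\CC}{\mathcal C}
\DeclareMathOperator{\expval}{\mathrm E}

\title{A Short Proof That Iterated Projection Recovers Nonuniform Planted Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \emph{planted partition problem} asks for the hidden clusters of an $n$-vertex random graph that has edge probability $p$ inside clusters and $q<p$ across them. Cole proved that a spectral algorithm, \emph{iterated projection}, finds them with probability $1-2^{-\Omega(\sqrt n)}$ when all clusters have size $\Omega(\sqrt n)$ and any two sizes are nearly equal or $\Omega(\sqrt n)$ apart. We give a short, self-contained proof of this theorem, for the same algorithm and with the same constants.

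The algorithm rounds the columns of a spectral projector to get candidate sets, selects one, and repairs it. Much of the original proof tracks errors through these three stages. We show by a leave-one-out argument that the rounding makes no errors: every candidate is a cluster or is empty. The same argument shows that a single projection recovers clusters of arbitrary sizes, provided all are at least $200\sqrt n/(p-q)$.
\end{abstract}

\section{Introduction}

A \emph{planted partition} is a hidden division of $n$ vertices into clusters $C_1,\ldots,C_k$. We observe a random graph in which two vertices are adjacent with probability $p$ if they share a cluster and with probability $q<p$ if they do not, and we wish to determine every cluster exactly.

Cole, Friedland and Reyzin~\cite{CFR} introduced iterated projection to do this for clusters of a common size $\Omega(\sqrt n)$. Cole~\cite[Theorem~2]{Cole} extended the method to unequal sizes that fall into well-separated groups. His proof, the only one we know for that algorithm, starts from the F\"uredi--Koml\'os theorem, eigenvalue concentration and a contour integral. It then makes three arguments about approximate clusters. Averaging a Frobenius norm bound shows that some candidate set is close to a cluster. A quadratic optimization problem shows that the selected candidate is also close to one. Finally, a worst-case count shows that the repair step tolerates the misplaced vertices.

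In this paper we replace all three arguments by the observation that the nonempty candidates are exactly clusters. This follows from one estimate, Lemma~\ref{columns}, whose proof erases a vertex and applies the triangle inequality. The only outside results we use are Hoeffding's and Weyl's inequalities and the standard net of the sphere. From~\cite{CFR,Cole} we retain a perturbation bound for projectors, the estimate of the largest cluster size, the concentration of degrees, and the union bound over subsets of clusters.

The leave-one-out technique is not ours. It was applied to eigenvectors of block models by Abbe, Fan, Wang and Zhong~\cite{AFWZ} and, with a growing number of clusters, by Lei~\cite{Lei}. The closest argument to Lemma~\ref{columns} is that of Zhang and Zhou~\cite[Section~3.2]{ZZ} for mixture models. The idea of comparing each projected column with its mean goes back to McSherry~\cite{McSherry} and Vu~\cite{Vu}, whose algorithms create independence by splitting the graph at random. Our contribution is to notice that a crude form of the technique suffices at cluster size $\Theta(\sqrt n)$, with a failure probability small enough for the recursion, and that Cole's theorem then follows quickly.

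\subsection{Outline}

Sections~\ref{model} and~\ref{sec:alg} state the model, the algorithm and the theorem. Section~\ref{noise} gives two bounds on the noise, and Section~\ref{proj} proves the main estimate. We analyze one iteration in Section~\ref{single} and all iterations in Section~\ref{recurse}. Section~\ref{arbitrary}, which the proof does not need, treats arbitrary cluster sizes.

\section{Planted partitions and superclusters}\label{model}

Fix $0\le q<p\le1$ and write $\delta:=p-q$. Let $\CC=\{C_1,\ldots,C_k\}$ be a partition of $[n]$ with sizes $s_i:=|C_i|$. We order the clusters so that $s_1\ge\cdots\ge s_k$, and put $s_{k+1}:=0$.

\begin{defn}[Planted partition model]
A graph $\hat G\sim\mathcal G(n,\CC,p,q)$ has vertex set $[n]$ and independent edges. A pair of distinct vertices is an edge with probability $p$ if some $C_i$ contains both, and with probability $q$ otherwise.
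\end{defn}

\begin{defn}[Superclusters, {\cite[Section~4]{Cole}}]
Divide the list $C_1,\ldots,C_k$ into consecutive groups of $k_1,\ldots,k_K$ clusters, called \emph{superclusters}. We call this arrangement \emph{$(\epsilon,c)$-admissible} if
\begin{itemize}
\item $s_k\ge c\sqrt n$;
\item $|s_i-s_j|\ge c\sqrt n$ when $C_i$ and $C_j$ lie in different superclusters;
\item $s_i\le(1+\epsilon)s_j$ when $C_i$ and $C_j$ lie in the same supercluster.
\end{itemize}
\end{defn}

\subsection{Notation and standard facts}

\begin{itemize}
\item $C(v)$ -- the cluster containing $v$.
\item $\1_S$, $\ev_v$ -- the indicator vectors of a set $S$ and of a vertex $v$.
\item $\|\cdot\|$ -- the Euclidean norm of a vector, or the operator norm of a matrix.
\item $\lambda_1(X)\ge\cdots\ge\lambda_n(X)$ -- the eigenvalues of a symmetric matrix $X$.
\item $P_r(X)$ -- the orthogonal projector onto the span of orthonormal eigenvectors for $\lambda_1(X),\ldots,\lambda_r(X)$, with ties broken by a fixed rule.
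\item $\hat B:=\hat A+pI-qJ$, where $\hat A$ is the adjacency matrix of $\hat G$ and $J$ is the all-ones matrix. Its entries lie in $[-1,1]$.
\item $B:=\expval[\hat B]=\delta\sum_i\1_{C_i}\1_{C_i}^\top$. Its nonzero eigenvalues are the $\delta s_i$, with eigenvectors $\1_{C_i}$, and its columns are $B\ev_v=\delta\1_{C(v)}$.
\item $Z:=\hat B-B=\hat A-\expval[\hat A]$ -- the noise. It has zero diagonal.
\end{itemize}

Call a random vector $z$ a \emph{noise vector} if its coordinates are independent, have mean zero, and each take values in an interval of length $1$. Each column of $Z$ is a noise vector, as is the list of entries above the diagonal. We use the following three facts.

\begin{itemize}
\item \emph{Hoeffding's inequalities}~\cite{Hoeffding}. For a noise vector $z$, a fixed $a\ne0$ and $t>0$,
\begin{equation}\label{hoeffding}
\expval e^{\langle a,z\rangle}\le e^{\|a\|^2/8},\qquad
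\Pr\big[|\langle a,z\rangle|>t\big]\le2e^{-2t^2/\|a\|^2}.
\end{equation}
\item \emph{Weyl's inequality}~\cite[Corollary~III.2.6]{Bhatia}. For symmetric $X,Y$ and every $i$, we have $|\lambda_i(X)-\lambda_i(Y)|\le\|X-Y\|$.
\item \emph{Nets}~\cite[Lemmas~5.2 and~5.4]{Vershynin}. There is a set $\mathcal N$ of at most $9^n$ unit vectors in $\R^n$ such that $\|X\|\le2\max_{x\in\mathcal N}|x^\top Xx|$ for all symmetric $X$.
\end{itemize}

\section{The algorithm}\label{sec:alg}

We restate Algorithm~2 of~\cite{Cole}, keeping the numbering of its steps. The parameters $p$, $q$ and $\epsilon$ are known to it.

\begin{algorithm}[H]
\caption{Cole's iterated projection}\label{alg}
Input: a graph $\hat G$ and the list $k_1,\ldots,k_K$.
\begin{enumerate}
\item Form $\hat B$ for the current graph, and let $n$ be its number of vertices.
\item Compute $\hat P=(\hat p_{uv}):=P_{k_1}(\hat B)$.
\item Set $\hat s:=(\lambda_1(\hat B)+7\sqrt n)/\delta$.
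\item For every vertex $v$, set $W_v:=\{u:\hat p_{uv}\ge1/(2\hat s)\}$.\label{round}
\item Among the $W_v$ of size at most $(1+\epsilon)\hat s$, select a set $W$ that maximizes $\|\hat P\1_W\|$.\label{select}
\item Output the set $C$ of vertices having at least $(p-10\epsilon)\hat s$ neighbors in $W$.\label{repair}
\item Delete $C$ from the graph and decrease $k_1$ by one. If $k_1$ becomes zero, drop it and renumber the list. Repeat until the list is empty.
\end{enumerate}
\end{algorithm}

Here is the main theorem of~\cite{Cole}, with an explicit failure probability.

\begin{thm}\label{main}
Suppose that $\CC$, with supercluster sizes $k_1,\ldots,k_K$, is $(\epsilon,c)$-admissible, where
\begin{equation}\label{params}
0<\epsilon\le\min\left\{\frac1{100},\frac{\delta}{20}\right\},\qquad c\ge\frac{14}{\delta\epsilon}.
\end{equation}
Then on input $\hat G\sim\mathcal G(n,\CC,p,q)$, Algorithm~\ref{alg} outputs exactly the clusters of $\CC$ with probability at least $1-3ne^{-\epsilon^2s_k/2}$. For fixed $p$, $q$ and $\epsilon$, this is $1-2^{-\Omega(\sqrt n)}$.
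\end{thm}

Cole writes the hypotheses as $\epsilon=O(\delta)$ and $c=\Omega(1/(\delta\epsilon))$. The constants in~\eqref{params} are the ones his proof requires~\cite[Sections~7--8]{Cole}.

\section{Two bounds on the noise}\label{noise}

Both bounds are standard, and we include their proofs.

\begin{lemma}\label{norm}
With probability at least $1-e^{-n}$,
\begin{equation}\label{normbound}
\|Z\|\le4\sqrt n.
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $x$, the squares of the coefficients in $x^\top Zx=\sum_{u<v}2x_ux_vZ_{uv}$ sum to at most $2$. So~\eqref{hoeffding} gives $\Pr[|x^\top Zx|>2\sqrt n]\le2e^{-4n}$. Sum over $x\in\mathcal N$ and use $2\cdot9^n\le e^{3n}$.
\end{proof}

The next proof uses an auxiliary Gaussian vector, as in Hsu, Kakade and Zhang~\cite{HKZ}.

\begin{lemma}\label{projnoise}
If $z$ is a noise vector and $Q$ is a fixed orthogonal projector of rank $r$, then $\Pr[\|Qz\|>t]\le2^{r/2}e^{-t^2}$ for all $t>0$.
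\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector independent of $z$. By~\eqref{hoeffding},
\[
\expval_z e^{\|Qz\|^2}=\expval_g\expval_z e^{\sqrt2\langle Qg,z\rangle}\le\expval_g e^{\|Qg\|^2/4}=2^{r/2}.
\]
Now apply Markov's inequality.
\end{proof}

\section{Deviation of the projected columns}\label{proj}

We compare projectors with the following form of the Davis--Kahan theorem~\cite{DK}. A short proof is in Appendix~\ref{dkproof}.

\begin{lemma}\label{dk}
If $X$ and $Y$ are symmetric and $\lambda_r(X)>\lambda_{r+1}(Y)$, then
\[
\|P_r(X)-P_r(Y)\|\le\frac{\|(X-Y)P_r(X)\|}{\lambda_r(X)-\lambda_{r+1}(Y)}.
\]
\end{lemma}

We would like to apply Lemma~\ref{projnoise} to the projector $P_r(\hat B)$ and the column $Z\ev_v$, but the two are dependent. Erasing the vertex $v$ removes the dependence, and Lemma~\ref{dk} shows that it barely moves the projector.

\begin{lemma}\label{columns}
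Let $1\le r\le k$ satisfy $\delta(s_r-s_{r+1})\ge200\sqrt n$. Except with probability at most $e^{-n}+n2^{k/2}e^{-\delta^2s_k/400}$, the bound~\eqref{normbound} holds and
\begin{equation}\label{colbound}
\|P_r(\hat B)\hat B\ev_v-P_r(B)B\ev_v\|\le\tfrac1{10}\|B\ev_v\|\quad\text{for every vertex }v.
\end{equation}
\end{lemma}

\begin{proof}
Write $\hat P:=P_r(\hat B)$ and $P:=P_r(B)$. Fix $v$, and let $\hat b$, $b$ and $z$ be column $v$ of $\hat B$, $B$ and $Z$. Thus $\hat b=b+z$, $\|\hat b\|\le\sqrt n$ and $\|b\|\ge\delta\sqrt{s_k}$.

Let $X$ be $\hat B$ with row and column $v$ set to zero, and let $Q:=P_r(X)$. Since $X$ is independent of $z$, Lemma~\ref{projnoise} gives
\begin{equation}\label{Qz}
\|Qz\|\le\|b\|/20
\end{equation}
except with probability at most $2^{k/2}e^{-\delta^2s_k/400}$. By Lemma~\ref{norm} and a union bound over $v$, it is enough to deduce~\eqref{colbound} from~\eqref{normbound} and~\eqref{Qz}.

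The matrix $\hat B-X=\ev_v\hat b^\top+\hat b\,\ev_v^\top-\delta\ev_v\ev_v^\top$ has fewer than $2n$ nonzero entries, all in $[-1,1]$. Hence $\|X-B\|\le\sqrt{2n}+4\sqrt n\le6\sqrt n$. By Weyl's inequality, $\lambda_r(X)$ is positive and exceeds both $\lambda_{r+1}(B)$ and $\lambda_{r+1}(\hat B)$ by at least $190\sqrt n$. As $X\ev_v=0$ and $\lambda_r(X)>0$, we have $Q\ev_v=0$, and therefore $(\hat B-X)Q=\ev_v(Q\hat b)^\top$. Applying Lemma~\ref{dk} with $Y=B$ and with $Y=\hat B$ gives
\[
\|Q-P\|\le\frac6{190},\qquad
\|\hat P-Q\|\le\frac{\|Q\hat b\|}{190\sqrt n}\le\frac{2\|b\|}{190\sqrt n},
\]
where the last step uses $\|Q\hat b\|\le\|b\|+\|Qz\|$. Consequently
\begin{align*}
\|\hat P\hat b-Pb\|
&\le\|(\hat P-Q)\hat b\|+\|Qz\|+\|(Q-P)b\|\\
&\le\left(\frac2{190}+\frac1{20}+\frac6{190}\right)\|b\|\le\frac{\|b\|}{10}.\qedhere
\end{align*}
\end{proof}

\section{Recovering one cluster}\label{single}

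In this section we assume the hypotheses of Theorem~\ref{main}, put $r:=k_1$, and study the first iteration. Lemma~\ref{columns} applies because $\delta(s_r-s_{r+1})\ge\delta c\sqrt n\ge1400\sqrt n$.

\subsection{The rounding is exact}

\begin{lemma}\label{exact}
Assume~\eqref{normbound} and~\eqref{colbound}. Then
\begin{equation}\label{shat}
s_1\le\hat s\le(1+2\epsilon)s_r.
\end{equation}
Moreover, $W_v=C(v)$ for $v\in C_1\cup\cdots\cup C_r$, and $W_v=\emptyset$ for all other $v$.
\end{lemma}

\begin{proof}
Weyl's inequality gives $\delta s_1\le\delta\hat s\le\delta s_1+11\sqrt n$ and $\lambda_r(\hat B)\ge\delta s_r-4\sqrt n$. Since $s_1\le(1+\epsilon)s_r$ and $\sqrt n\le\epsilon\delta s_r/14$, we obtain~\eqref{shat} and
\begin{equation}\label{flat}
1\le\frac{\delta\hat s}{\lambda_i(\hat B)}\le\frac{1+2\epsilon}{1-\epsilon/2}\le1.03\qquad(i\le r).
\end{equation}

Let $h_v:=P_r(B)B\ev_v/\delta$. This vector is $\1_{C(v)}$ if $v\in C_1\cup\cdots\cup C_r$ and is zero otherwise, so $\|h_v\|\le\sqrt{\hat s}$. By~\eqref{colbound}, the vector $x_v:=\hat P\hat B\ev_v/\delta$ is within $0.1\sqrt{\hat s}$ of $h_v$. In an eigenbasis of $\hat B$, multiplying the $r$ leading coordinates of $x_v$ by the ratios in~\eqref{flat} turns it into $y_v:=\hat s\hat P\ev_v$. Hence
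\[
\|y_v-h_v\|\le0.03\|x_v\|+0.1\sqrt{\hat s}\le0.2\sqrt{\hat s}.
\]
Because $\hat P$ is an orthogonal projector, $\langle y_u,y_v\rangle=\hat s^2\hat p_{uv}$. So for all $u$ and $v$,
\[
\left|\hat s\,\hat p_{uv}-\frac{\langle h_u,h_v\rangle}{\hat s}\right|\le2(0.2)+(0.2)^2=0.44.
\]
If $u,v\in C_i$ for some $i\le r$, then $\langle h_u,h_v\rangle=s_i\ge0.98\hat s$, and so $\hat s\hat p_{uv}>1/2$. Otherwise $\langle h_u,h_v\rangle=0$, and so $\hat s\hat p_{uv}<1/2$.
\end{proof}

\subsection{The remaining steps return the cluster unchanged}

\begin{lemma}\label{oneround}
The first iteration outputs one of $C_1,\ldots,C_r$, except with probability at most $3n2^ke^{-\epsilon^2s_k}$.
\end{lemma}

\begin{proof}
Assume~\eqref{normbound} and~\eqref{colbound}. Assume also that, for all $u$ and $i$, the number of neighbors of $u$ in $C_i$ is within $\epsilon s_i$ of its mean. By Lemma~\ref{columns}, \eqref{hoeffding} and $\epsilon\le\delta/20$, these assumptions fail with probability at most
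\[
e^{-n}+n2^{k/2}e^{-\delta^2s_k/400}+2nke^{-2\epsilon^2s_k}\le3n2^ke^{-\epsilon^2s_k}.
\]

By Lemma~\ref{exact}, the nonempty candidates in Step~\ref{select} are $C_1,\ldots,C_r$, and all meet the size bound. Each scores higher than the empty set, since $\hat P$ has positive entries on $C_i\times C_i$. Thus $W=C_i$ for some $i\le r$.

We have $(1-2\epsilon)\hat s\le s_i\le\hat s$ and $\epsilon s_i\ge1$. So a vertex in $C_i$ has at least $p(s_i-1)-\epsilon s_i\ge(p-4\epsilon)\hat s$ neighbors in $W$, and any other vertex has at most $(q+\epsilon)\hat s<(p-10\epsilon)\hat s$. Step~\ref{repair} therefore outputs $C_i$.
\end{proof}

\section{Recovering all the clusters}\label{recurse}

The order in which the clusters are deleted depends on $\hat G$. Following~\cite[Section~7.3]{CFR}, we handle every possible set of remaining clusters at once.

\begin{proof}[Proof of Theorem~\ref{main}]
For a fixed nonempty $T\subseteq[k]$, let $\hat G_T$ be the subgraph induced on $\bigcup_{i\in T}C_i$. It follows the planted partition model. With the superclusters it inherits, it is $(\epsilon,c)$-admissible, since it has at most $n$ vertices. It also has at most $k$ clusters, each of size at least $s_k$. Run one iteration on $\hat G_T$ with the inherited list of nonzero supercluster sizes. By Lemma~\ref{oneround}, the output is a cluster in the first supercluster of $\hat G_T$, except with probability at most $3n2^ke^{-\epsilon^2s_k}$.

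Suppose this succeeds for every $T$. By induction, each iteration of Algorithm~\ref{alg} then starts from some $\hat G_T$ with the correct list and removes a cluster from its first supercluster. Hence the algorithm recovers $\CC$. Finally, $k\le n/s_k\le s_k/c^2\le\epsilon^2s_k/196$, so the probability of a failure for some $T$ is at most
\[
3n4^ke^{-\epsilon^2s_k}\le3ne^{-\epsilon^2s_k/2}.\qedhere
\]
\end{proof}

\section{Arbitrary cluster sizes}\label{arbitrary}

Lemma~\ref{columns} does not mention superclusters. If we are free to change the algorithm, its case $r=k$ removes the need for them and for the recursion. It also lowers the required value of $c$ from order $\delta^{-2}$ to order $\delta^{-1}$.

\begin{thm}\label{oneshot}
Let $\CC$ be any partition with $s_k\ge200\sqrt n/\delta$. With probability at least $1-2ne^{-\delta^2s_k/500}$, exactly $k$ eigenvalues of $\hat B$ exceed $4\sqrt n$, and two vertices share a cluster if and only if their columns in $P_k(\hat B)\hat B$ make an angle of less than $45^\circ$.
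\end{thm}

\begin{proof}
Apply Lemma~\ref{columns} with $r=k$. The probability bound follows from $k\le n/s_k\le\delta^2s_k/40000$, and the eigenvalue count from~\eqref{normbound} and Weyl's inequality. Since $P_k(B)B=B$, the bound~\eqref{colbound} shows that column $v$ makes an angle of at most $\arcsin(1/10)<6^\circ$ with $\1_{C(v)}$. The indicator vectors of distinct clusters are orthogonal, and the claim follows.
\end{proof}

This procedure is a variant of Vu's ``SVD~I''~\cite{Vu} that uses $p$ and $q$ to center the matrix. Mukherjee and Zhang~\cite{MuZ} analyze a centered variant for balanced partitions. Mao and Zhang~\cite{MaZ} treat the uncentered algorithm for balanced partitions, including sparse graphs, at the cost of a polylogarithmic factor in the cluster size.

\begin{thebibliography}{99}

\bibitem{AFWZ}
Emmanuel Abbe, Jianqing Fan, Kaizheng Wang, and Yiqiao Zhong.
\newblock Entrywise eigenvector analysis of random matrices with low expected rank.
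\newblock {\em Annals of Statistics}, 48(3):1452--1474, 2020.

\bibitem{Bhatia}
Rajendra Bhatia.
\newblock {\em Matrix Analysis}.
\newblock Springer, 1997.

\bibitem{Cole}
Sam Cole.
\newblock Recovering nonuniform planted partitions via iterated projection.
\newblock arXiv:1708.06783, 2017.

\bibitem{CFR}
Sam Cole, Shmuel Friedland, and Lev Reyzin.
\newblock A simple spectral algorithm for recovering planted partitions.
\newblock {\em Special Matrices}, 5(1):139--157, 2017.

\bibitem{DK}
Chandler Davis and W.~M. Kahan.
\newblock The rotation of eigenvectors by a perturbation. {III}.
\newblock {\em SIAM Journal on Numerical Analysis}, 7(1):1--46, 1970.

\bibitem{Hoeffding}
Wassily Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{HKZ}
Daniel Hsu, Sham~M. Kakade, and Tong Zhang.
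\newblock A tail inequality for quadratic forms of subgaussian random vectors.
\newblock arXiv:1110.2842, 2011.

\bibitem{Lei}
Lihua Lei.
\newblock Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices.
\newblock arXiv:1909.04798, 2019.

\bibitem{MaZ}
Xinyu Mao and Jiapeng Zhang.
\newblock On the power of {SVD} in the stochastic block model.
\newblock arXiv:2309.15322, 2023.

\bibitem{McSherry}
Frank McSherry.
\newblock Spectral partitioning of random graphs.
\newblock In {\em Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science}, pages 529--537, 2001.

\bibitem{MuZ}
Chandra~Sekhar Mukherjee and Jiapeng Zhang.
\newblock Detecting hidden communities by power iterations with connections to vanilla spectral algorithms.
\newblock arXiv:2211.03939, 2022.

\bibitem{Vershynin}
Roman Vershynin.
\newblock Introduction to the non-asymptotic analysis of random matrices.
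\newblock In {\em Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press, 2012.

\bibitem{Vu}
Van Vu.
\newblock A simple {SVD} algorithm for finding hidden partitions.
\newblock arXiv:1404.3918, 2014.

\bibitem{ZZ}
Anderson Zhang and Harrison Zhou.
\newblock Leave-one-out singular subspace perturbation analysis for spectral clustering.
\newblock arXiv:2205.14855, 2022.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{dk}}\label{dkproof}

This is the classical argument. Adding the same multiple of $I$ to $X$ and $Y$, we may assume that $Y$ is positive semidefinite. Put $P:=P_r(X)$, $Q:=P_r(Y)$ and $S:=(I-Q)P$, so that
\[
SX-YS=(I-Q)(X-Y)P.
\]
The rows of $S$ lie in the range of $P$, which gives $\|SX\|\ge\lambda_r(X)\|S\|$. Its columns lie in the range of $I-Q$, which gives $\|YS\|\le\lambda_{r+1}(Y)\|S\|$. Hence
\[
\big(\lambda_r(X)-\lambda_{r+1}(Y)\big)\|S\|\le\|(X-Y)P\|.
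\]

It remains to check that $\|P-Q\|\le\|S\|$. Write $P=UU^\top$ and $Q=VV^\top$, where $U$ and $V$ have $r$ orthonormal columns. Then $\|S\|^2=1-\sigma^2$, where $\sigma$ is the least singular value of the square matrix $V^\top U$. Transposing this matrix does not change $\sigma$, so $\|Q(I-P)\|=\|(I-P)Q\|=\|S\|$. For any $x$, the two terms on the right of $(P-Q)x=(I-Q)Px-Q(I-P)x$ are orthogonal. Therefore
\[
\|(P-Q)x\|^2\le\|S\|^2\big(\|Px\|^2+\|(I-P)x\|^2\big)=\|S\|^2\|x\|^2,
\]
as required.\qed

\end{document}
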